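\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\ee{\mathbf{e}}

\title{On the Almost Sure Convergence of Stochastic Gradient Descent\\
for Nonlinear Ill-Posed Problems:\\ Counterexamples and a Sharp Step Size Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a system of nonlinear ill-posed equations in Hilbert spaces that has bounded continuous derivatives and, as a whole, satisfies the tangential cone condition globally. Stochastic gradient descent with an admissible \textit{a priori} stopping rule is known to converge in mean square as the noise level $\delta$ tends to zero. We show that it need not converge almost surely. For every bounded, nonsummable step size schedule and every such rule, there are a system with an arbitrarily small cone constant and a fixed noise direction for which the reconstructions are unbounded along every sample path. If the derivatives are H\"older continuous with exponent $\beta\in(0,1)$, then a nonincreasing schedule $\eta_k$ gives almost sure convergence for all systems and all admissible rules if and only if $\eta_k=O(k^{-(1-\beta)/(1+\beta)})$. For slower polynomial decay, including constant step sizes, the number of iterations that is safe for all these systems is only $\ln\ln(1/\delta)/\ln(1/\beta)$, with a sharp leading constant. The counterexamples use a sufficiently large number of equations.

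\smallskip
\noindent{\bf Keywords}: stochastic gradient descent, nonlinear inverse problems, almost sure convergence, tangential cone condition, lower bounds

\smallskip
\noindent{\bf AMS Subject Classifications}: 65J20, 65J22, 47J06, 62L20
\end{abstract}

\section{Introduction}

We consider $n$ nonlinear ill-posed equations
\begin{equation}\label{eqn:sys}
  F_i(x)=y_i^\dag,\quad i=1,\ldots,n,
\end{equation}
where the maps $F_i:X\to Y$ act between real Hilbert spaces. We collect them in $F=n^{-1/2}(F_1,\ldots,F_n):X\to Y^n$, and set $y^\dag=n^{-1/2}(y_1^\dag,\ldots,y_n^\dag)$. The available data $y^\delta=n^{-1/2}(y_1^\delta,\ldots,y_n^\delta)$ satisfy $\|y^\delta-y^\dag\|\le\delta$. From an initial guess $x_1^\delta=x_1$, stochastic gradient descent (SGD) computes
\begin{equation}\label{eqn:sgd}
  x_{k+1}^\delta=x_k^\delta-\eta_kF_{i_k}'(x_k^\delta)^*(F_{i_k}(x_k^\delta)-y_{i_k}^\delta),
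\end{equation}
where the indices $i_k$ are independent and uniformly distributed on $\{1,\ldots,n\}$. The iteration is stopped at an index $k(\delta)$.

The method goes back to Robbins and Monro \cite{RM}, and its regularizing property for linear problems was shown by Jin and Lu \cite{JL}. Jin, Zhou and Zou \cite{JZZ} treated the nonlinear system \eqref{eqn:sys}. They proved that $x^\delta_{k(\delta)}$ converges in mean square as $\delta\to0$, under the hypotheses that are customary for the Landweber method \cite{HNS}. Their theorem has two notable features. The step sizes need not decay, and the tangential cone condition is required only of $F$, not of each $F_i$. Later work covers Banach spaces and convex penalties \cite{GFHF}, almost sure rates for exact data \cite{Jin24}, and order optimal rates in expectation under a discrepancy principle \cite{Jin26}. The introduction of \cite{Jin26} also surveys almost sure results for linear problems. The analysis in \cite{Jin26} uses that the error decreases along every sample path. This kind of monotonicity comes from a cone condition on each equation. In the setting of \cite{JZZ}, the error decreases only in conditional expectation.

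In this work, we ask whether the theorem of \cite{JZZ} can be improved from mean square to almost sure convergence. The question has a concrete meaning. Once the seed of the random number generator is fixed, SGD is a deterministic algorithm, and one would like it to be a regularization method in the usual sense \cite{EHN} for almost every seed. We show that under the assumptions of \cite{JZZ} this can fail for every seed, whatever the step sizes and the \textit{a priori} stopping rule. We then find exactly what restores it when the derivatives are $\beta$-H\"older continuous: nonincreasing step sizes must decay at least like $k^{-(1-\beta)/(1+\beta)}$. If they decay at a slower polynomial rate, one must stop after about $\ln\ln(1/\delta)/\ln(1/\beta)$ iterations. To the best of our knowledge, neither the failure nor these two thresholds have been observed before.

The closest phenomena that we know of concern stochastic differential equations. Li and Scheutzow \cite{LS} constructed an equation for which each fixed initial point almost surely has a global solution, while almost surely some initial point does not. Their idea of running many trajectories so that one of them matches the driving noise is also the starting point here, with $\delta$ in the role of the initial point. Davie \cite{Davie} obtained sharp regularity thresholds for pathwise statements by fitting a vector field to a path in high dimension, and our use of a random walk as a clock is in the same spirit. The positive result combines averaging over short time windows, as is usual in stochastic approximation \cite{KY}, with an inner product estimate of the type used in \cite{HNS}.

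Throughout, $x_k$ is the iterate for exact data, $t_k=\sum_{j<k}\eta_j$, and $[\cdot]$ is the integer part. A realization of $(i_k)_{k\ge1}$ is called a path. The letters $c$ and $C$ denote positive constants that may change from line to line. Section \ref{sec:main} states and discusses the results. Section \ref{sec:conv} proves almost sure convergence, Section \ref{sec:ex} constructs the counterexamples, and Section \ref{sec:conc} lists what remains open. Some auxiliary estimates are given in the appendix.

\section{Main results and discussions}\label{sec:main}

A \emph{problem} consists of a solvable system \eqref{eqn:sys} and an initial guess $x_1$. We denote by $x^\dag$ the solution closest to $x_1$; see Lemma \ref{lem:cone}.

\begin{assumption}\label{ass:F}
The following conditions will be imposed on the operators.
\begin{itemize}
\item[$\rm(i)$] Each $F_i$ is continuously differentiable on $X$, and $L:=\max_i\sup_x\|F_i'(x)\|<\infty$.
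\item[$\rm(ii)$] For some $\eta\in(0,\frac12)$ and all $x,\tilde x\in X$,
\begin{equation}\label{eqn:tcc}
 \|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\eta\|F(x)-F(\tilde x)\|.
\end{equation}
\item[$\rm(iii)$] For some $\beta\in(0,1)$ and $H>0$, we have $\|F_i'(x)-F_i'(\tilde x)\|\le H\|x-\tilde x\|^\beta$ for all $i$ and all $x,\tilde x\in X$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:step}
The step sizes $\eta_k>0$ are bounded, $\eta_kL^2<1$ for all $k$, and $\sum_k\eta_k=\infty$.
\end{assumption}

A \emph{stopping rule} is a map $k:(0,1)\to\mathbb N$ with $k(\delta)\to\infty$ as $\delta\to0$. It is \emph{admissible} if also $\delta^2\sum_{j\le k(\delta)}\eta_j\to0$. Under Assumptions \ref{ass:F}(i)--(ii) and \ref{ass:step}, \cite[Theorem 2.1]{JZZ} gives, for every admissible rule and every deterministic family of data,
\begin{equation}\label{eqn:ms}
 \lim_{\delta\to0}\E[\|x^\delta_{k(\delta)}-x^\dag\|^2]=0.
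\end{equation}
The kernel condition that identifies the limit in that theorem always holds, by Lemma \ref{lem:cone}(ii).

We call SGD \emph{almost surely regularizing} if, for almost every path, the worst case error
\[
 \mathcal E(\delta)=\sup\{\|x^\delta_{k(\delta)}-x^\dag\|:\ \|y^\delta-y^\dag\|\le\delta\}
\]
tends to zero as $\delta\to0$. Our counterexamples violate a much weaker property. They use a single deterministic unit vector $\xi\in Y^n$, and satisfy
\begin{equation}\label{eqn:blow}
 \limsup_{\delta\to0}\|x^\delta_{k(\delta)}-x^\dag\|=\infty\qquad\text{for the data }y^\delta=y^\dag+\delta\xi.
\end{equation}

The first result shows that the assumptions behind \eqref{eqn:ms} allow no almost sure version.

\begin{theorem}[continuous derivatives]\label{thm:C1}
There is an absolute constant $C_*$ with the following property. Let $\eta\in(0,\frac12)$ and $n\ge C_*\eta^{-2}$. Let $(\eta_k)$ be any bounded positive sequence with $\sum_k\eta_k=\infty$, and let $k(\delta)$ be any stopping rule. Then there are a problem with $n$ equations that satisfies Assumptions \ref{ass:F}(i)--(ii) and \ref{ass:step}, and a unit vector $\xi$, such that \eqref{eqn:blow} holds for every path. Moreover, the $F_i'$ are uniformly continuous, and $x^\dag-x_1$ lies in the range of $(F'(x^\dag)^*F'(x^\dag))^\nu$ for every $\nu>0$.
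\end{theorem}

Under Assumption \ref{ass:F}(iii), the critical exponent is
\[
 \alpha_*=\frac{1-\beta}{1+\beta},\qquad\text{and we write } p=\frac1{\alpha_*}>1 .
\]
The next result says that either fast decay of the step sizes or very early stopping suffices.

\begin{theorem}[almost sure convergence]\label{thm:pos}
Let Assumptions \ref{ass:F}(i)--(iii) and \ref{ass:step} hold, and let $k(\delta)$ be admissible. Then SGD is almost surely regularizing in each of the following cases:
\begin{itemize}
\item[$\rm(a)$] $\sup_kk^{\alpha_*}\eta_k<\infty$;
\item[$\rm(b)$] $\beta^{k(\delta)}\ln(1/\delta)\to\infty$, which holds in particular if $\displaystyle\limsup_{\delta\to0}\frac{k(\delta)}{\ln\ln(1/\delta)}<\frac1{\ln(1/\beta)}$.
\end{itemize}
\end{theorem}

Our main result is that both conditions are sharp.

\begin{theorem}[H\"older continuous derivatives]\label{thm:neg}
Let $\eta\in(0,\frac12)$ and $\beta\in(0,1)$. Suppose that one of the following holds:
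\begin{itemize}
\item[$\rm(a)$] $(\eta_k)$ is positive and nonincreasing, $\sup_kk^{\alpha_*}\eta_k=\infty$, and $k(\delta)=[\delta^{-a}]$ with $a\in(0,2)$;
\item[$\rm(b)$] $\eta_k=\eta_0k^{-\alpha}$ with $\eta_0>0$ and $0\le\alpha<\alpha_*$, and $k(\delta)$ is nonincreasing in $\delta$ with
\[
 \liminf_{\delta\to0}\frac{k(\delta)}{\ln\ln(1/\delta)}>\frac1{\ln(1/\beta)}.
\]
\end{itemize}
Then there are an integer $n$, a problem with $n$ equations that satisfies Assumptions \ref{ass:F}(i)--(iii) and \ref{ass:step}, and a unit vector $\xi$, such that \eqref{eqn:blow} holds for almost every path.
\end{theorem}

The rule in Theorem \ref{thm:neg}(a) is admissible, so we obtain a characterization.

\begin{corollary}
Fix $\eta\in(0,\frac12)$, $\beta\in(0,1)$ and a positive nonincreasing sequence $(\eta_k)$ with $\sum_k\eta_k=\infty$. SGD is almost surely regularizing for every $n$, every problem satisfying Assumptions \ref{ass:F} and \ref{ass:step}, and every admissible rule, if and only if $\eta_k=O(k^{-(1-\beta)/(1+\beta)})$.
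\end{corollary}

\begin{remark}
For a constant step size, \eqref{eqn:ms} permits any $k(\delta)=o(\delta^{-2})$. By Theorem \ref{thm:neg}(b), an almost sure guarantee over the H\"older class permits only of the order of $\ln\ln(1/\delta)$ iterations, however small the step size and the cone constant are. The condition $\sum_k\eta_k^2<\infty$ of stochastic approximation is not the relevant one. It is not sufficient for $\beta<\frac13$, and not necessary for $\beta\ge\frac13$. A bounded Lipschitz derivative is $\beta$-H\"older for all $\beta<1$, so in that case every $\alpha\in(0,1]$ is safe.
\end{remark}

\begin{remark}
If each $F_i$ satisfies \eqref{eqn:tcc}, then $\|x_{k+1}^\delta-x^\dag\|^2\le\|x_k^\delta-x^\dag\|^2+C\eta_k\delta^2$ along every path, and \eqref{eqn:blow} is impossible for an admissible rule. Thus the examples separate the two forms of the cone condition, which give the same mean square convergence.
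\end{remark}

\begin{remark}
The exponent has a simple heuristic explanation. At residual size $\varrho$, one step changes $F_i'$ by about $(\eta_k\varrho)^\beta$. This can reverse the direction of descent only if $(\eta_k\varrho)^\beta\gtrsim\varrho$, that is, $\varrho^2\lesssim\eta_k^{p-1}$. The squared error then gains about $\eta_k^p$ per step, or $k\eta_k^p$ between the iterations $k$ and $2k$. Theorem \ref{thm:pos}(a) includes the endpoint $\eta_k=\eta_0k^{-1/p}$, although these gains are not summable there.
\end{remark}

\section{Almost sure convergence}\label{sec:conv}

In this section we prove Theorem \ref{thm:pos}, and Assumptions \ref{ass:F}(i)--(ii) and \ref{ass:step} are in force. We write $K=F'(x^\dag)$, $e_k^\delta=x_k^\delta-x^\dag$ and $r_k^\delta=F(x_k^\delta)-y^\delta$, and drop the superscript for exact data. We often use $\|F_i(x)-y_i^\delta\|\le\sqrt n\|F(x)-y^\delta\|$ and $\|F_i'(x)z\|\le\sqrt n\|F'(x)z\|$. The first part of the next lemma is from \cite{HNS}.

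\begin{lemma}\label{lem:cone}
The following statements hold.
\begin{itemize}
\item[$\rm(i)$] $(1-\eta)\|F(x)-F(\tilde x)\|\le\|F'(\tilde x)(x-\tilde x)\|\le(1+\eta)\|F(x)-F(\tilde x)\|$. The solution set is the closed affine space $x^\dag+\mathcal N(K)$, and $e_1\perp\mathcal N(K)$.
\item[$\rm(ii)$] $\|F'(x)z\|\le3\|F'(\tilde x)z\|$ for all $x,\tilde x,z\in X$.
\item[$\rm(iii)$] For every path and all $l\le k$,
\[
 \langle e_k^\delta,e_k^\delta-e_l^\delta\rangle\le5n(\|r_k^\delta\|+\delta)\sum_{j=l}^{k-1}\eta_j\|r_j^\delta\|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eqn:tcc} and the triangle inequality. Since $F$ is $L$-Lipschitz, (i) gives for $t>0$
\[
 \frac{t\|F'(x)z\|}{1+\eta}\le\|F(x+tz)-F(x)\|\le\frac{t\|F'(\tilde x)z\|}{1-\eta}+2L\|x-\tilde x\|.
\]
Letting $t\to\infty$ proves (ii). By \eqref{eqn:sgd}, the left-hand side in (iii) is at most $n\sum_{j=l}^{k-1}\eta_j\|F'(x_j^\delta)e_k^\delta\|\|r_j^\delta\|$. By (i) and (ii), $\|F'(x_j^\delta)e_k^\delta\|\le3\|Ke_k^\delta\|\le5(\|r_k^\delta\|+\delta)$.
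\end{proof}

The change of the error in one step is governed by
\[
 q_i(x)=\langle F_i'(x)(x-x^\dag),F_i(x)-y_i^\delta\rangle,
\]
through the identity
\begin{equation}\label{eqn:onestep}
 \|e_{k+1}^\delta\|^2=\|e_k^\delta\|^2-2\eta_kq_{i_k}(x_k^\delta)+\|x_{k+1}^\delta-x_k^\delta\|^2.
\end{equation}
With $r=F(x)-y^\delta$, condition \eqref{eqn:tcc} gives
\begin{equation}\label{eqn:q}
 \frac1n\sum_{i=1}^nq_i(x)\ge(1-\eta)\|r\|^2-(1+\eta)\delta\|r\|\ge\tfrac14\|r\|^2-3\delta^2,\qquad |q_i(x)|\le3n(\|r\|^2+\delta^2).
\end{equation}

\subsection{Convergence for exact data}

\begin{lemma}\label{lem:exact}
Almost surely, $x_k\to x^\dag$.
\end{lemma}
\begin{proof}
As in \cite[Proposition 3.1]{JZZ}, \eqref{eqn:onestep} and \eqref{eqn:q} yield
\[
 \E[\|e_{k+1}\|^2\,|\,i_1,\ldots,i_{k-1}]\le\|e_k\|^2-(1-2\eta)\eta_k\|r_k\|^2.
\]
By the supermartingale convergence theorem, almost surely $\|e_k\|$ converges and $S=\sum_k\eta_k\|r_k\|^2$ is finite. Fix such a path. Since $\sum_{k\ge2}\eta_k/t_k=\infty$, we have $t_k\|r_k\|^2\to0$ along a subsequence. By Lemma \ref{lem:cone}(iii),
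\[
 \|e_k\|^2\le\langle e_k,e_1\rangle+5n\|r_k\|(t_kS)^{1/2}.
\]
Along the subsequence, the last term and $Ke_k$ tend to zero. So does $\langle e_k,e_1\rangle$, because $(e_k)$ is bounded and $e_1$ is in the closure of the range of $K^*$. Hence the limit of $\|e_k\|$ is zero.
\end{proof}

\subsection{Convergence for noisy data}

We now also use Assumption \ref{ass:F}(iii). We begin with a stability estimate for short runs.

\begin{lemma}\label{lem:short}
For every path along which $(x_k)$ is bounded, there is $C\ge1$ such that
\[
 \|x_k^\delta-x_k\|\le C\delta^{\beta^{k-1}}
\]
for all $k$, $\delta$ and $y^\delta$ for which the right-hand side is at most one.
\end{lemma}
\begin{proof}
Let $\Delta_j=\max(\|x_j^\delta-x_j\|,\delta)$. Subtracting the two recursions gives
\[
 \Delta_{j+1}\le\Delta_j+\eta_jL(L\Delta_j+\sqrt n\delta)+\eta_jH\Delta_j^\beta\|F_{i_j}(x_j)-y_{i_j}^\dag\|.
\]
Hence $\Delta_{j+1}\le C_1\Delta_j^\beta$ whenever $\Delta_j\le1$, with $C_1\ge1$ independent of $j$ and of the data. Since $\Delta_1=\delta$, the claim follows by induction with $C=C_1^{1/(1-\beta)}$.
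\end{proof}

Lemmas \ref{lem:exact} and \ref{lem:short} prove Theorem \ref{thm:pos}(b). In the rest of the section we assume $\eta_k\le Ck^{-1/p}$. Then $t_k\le Ck^{1-1/p}$, and therefore $\eta_k^{p-1}t_k\le C$. Fix $h\in(0,1]$ with $4h\sqrt nL^2\le1$, and group the iterations into the blocks
\[
 \mathcal B_b=\{k:\ bh\le t_k<(b+1)h\},\quad b\ge1 .
\]
On $\mathcal B_b$ we have
\begin{equation}\label{eqn:iota}
 \eta_k\le\iota_b:=C_0b^{-1/(p-1)}
\end{equation}
for a constant $C_0$. For large $b$, the block is nonempty, and we call its first element $k_b$. Its total step $h_b=\sum_{k\in\mathcal B_b}\eta_k$ tends to $h$. We consider only $b$ so large that $h/2\le h_b\le2h$ and $\iota_b\le1$.

Set $E_b=\|e_{k_b}^\delta\|$ and $\varrho_b=\|r_{k_b}^\delta\|$. Since $\|r_{k+1}^\delta-r_k^\delta\|\le\sqrt nL^2\eta_k\|r_k^\delta\|$, the choice of $h$ gives, for every path and all $k\in\mathcal B_b$,
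\begin{equation}\label{eqn:frozen}
 \tfrac12\varrho_b\le\|r_k^\delta\|\le2\varrho_b,\qquad\|x_{k+1}^\delta-x_k^\delta\|\le C\eta_k\varrho_b,\qquad\|e_k^\delta\|\le E_b+C\varrho_b.
\end{equation}

The next result replaces monotonicity of the error. The point is that $b_*$ does not depend on the data.

\begin{prop}\label{prop:block}
There are constants $c_0,C>0$ and, for almost every path, an integer $b_*$ such that
\[
 E_{b+1}^2\le E_b^2-c_0\varrho_b^2+C\delta^2+Cb^{-1}E_b^{p+1}
\]
for all $b\ge b_*$, all $\delta\le1$ and all data $y^\delta$ for which $E_b\le1$.
\end{prop}
\begin{proof}
Fix $m\ge1$ with $24n\sqrt{n/m}\le h/128$. Split $[bh,(b+1)h)$ into $n_b=\lceil1/(m\iota_b)\rceil$ equal intervals. This splits $\mathcal B_b$, according to the value of $t_k$, into windows $G$ with $h_G:=\sum_{k\in G}\eta_k\le(m+1)\iota_b$. We measure the imbalance of the indices by
\[
 Z_G=\sum_{i=1}^n\Big|\sum_{k\in G}\eta_k\big(\mathbf 1_{\{i_k=i\}}-\tfrac1n\big)\Big|,\qquad Z_b=\sum_{G\subset\mathcal B_b}Z_G.
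\]
The Cauchy--Schwarz inequality gives $\E[Z_G]\le(n\iota_bh_G)^{1/2}$ and then $\E[Z_b]\le(n\iota_bn_bh_b)^{1/2}$. The last quantity tends to $\sqrt{nh/m}\le\sqrt{n/m}$. The $Z_G$ are independent, $0\le Z_G\le2h_G$, and $\sum_Gh_G^2\le C\iota_b$. By Lemma \ref{lem:prob}(i), $\Prob(Z_b>2\sqrt{n/m})\le\exp(-c/\iota_b)$ for large $b$. This is summable by \eqref{eqn:iota}. Hence almost surely
\begin{equation}\label{eqn:Z}
 Z_b\le2\sqrt{n/m}\quad\text{for all large }b .
\end{equation}
The rest of the proof is deterministic.

Let $z$ be the first iterate of a nonempty window $G$, and let $x=x_k^\delta$ with $k\in G$. Then $\|x-z\|\le C\iota_b\varrho_b$ by \eqref{eqn:frozen}. We split
\begin{align*}
 q_i(x)-q_i(z)&=\langle(F_i'(x)-F_i'(z))(x-x^\dag),F_i(x)-y_i^\delta\rangle+\langle F_i'(z)(x-z),F_i(x)-y_i^\delta\rangle\\
 &\quad+\langle F_i'(z)(z-x^\dag),F_i(x)-F_i(z)\rangle.
\end{align*}
By \eqref{eqn:frozen} and Lemma \ref{lem:cone}(i), the three terms are bounded in modulus by $C(\iota_b\varrho_b)^\beta(E_b+\varrho_b)\varrho_b$, $C\iota_b\varrho_b^2$ and $C\iota_b(\varrho_b+\delta)\varrho_b$. Since $\varrho_b\le LE_b+\delta\le L+1$, we obtain
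\[
 |q_i(x)-q_i(z)|\le C\iota_b^\beta\varrho_b^{1+\beta}E_b+C\iota_b^\beta(\varrho_b^2+\delta^2).
\]
At the point $z$, \eqref{eqn:q} and \eqref{eqn:frozen} give
\[
 \sum_{k\in G}\eta_kq_{i_k}(z)\ge h_G\big(\tfrac1{16}\varrho_b^2-3\delta^2\big)-12nZ_G(\varrho_b^2+\delta^2).
\]
We sum over the windows, and use \eqref{eqn:Z} and the choice of $m$:
\[
 \sum_{k\in\mathcal B_b}\eta_kq_{i_k}(x_k^\delta)\ge\Big(\frac{3h}{128}-C\iota_b^\beta\Big)\varrho_b^2-C\delta^2-C\iota_b^\beta\varrho_b^{1+\beta}E_b .
\]
Note that $\frac{2\beta}{1-\beta}=p-1$ and $\frac2{1-\beta}=p+1$. By Young's inequality and \eqref{eqn:iota},
\[
 C\iota_b^\beta\varrho_b^{1+\beta}E_b\le\frac h{128}\varrho_b^2+C\iota_b^{p-1}E_b^{p+1}\le\frac h{128}\varrho_b^2+Cb^{-1}E_b^{p+1}.
\]
Finally, $\sum_{k\in\mathcal B_b}\|x_{k+1}^\delta-x_k^\delta\|^2\le C\iota_b\varrho_b^2$. Summing \eqref{eqn:onestep} over the block proves the claim for large $b$.
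\end{proof}

The terms $b^{-1}E_b^{p+1}$ cannot simply be summed. We absorb them with a Lyapunov function that records the accumulated residual.

\begin{proof}[Proof of Theorem \ref{thm:pos}(a)]
Fix a path for which Lemma \ref{lem:exact} and Proposition \ref{prop:block} hold, and let $b_0\ge b_*$. The constants below do not depend on $b_0$ or on the data. For $b\ge b_0$ set
\[
 W_b=\sum_{a=b_0}^{b-1}\varrho_a,\qquad V_b=E_b^2+\frac{c_0}{6}\,\frac{W_b^2}b.
\]
Lemma \ref{lem:cone}(iii) and \eqref{eqn:frozen} give $E_b^2\le E_{b_0}^2+C(\varrho_b+\delta)W_b$, and so
\begin{equation}\label{eqn:coerc}
 b^{-1}(V_b-E_{b_0}^2)\le C(\varrho_b^2+\delta^2+b^{-2}W_b^2).
\end{equation}
With $\bar W=W_b/(b+1)$, we also have
\[
 \frac{W_{b+1}^2}{b+1}-\frac{W_b^2}b\le2\bar W\varrho_b+\varrho_b^2-\bar W^2\le3\varrho_b^2-\frac{W_b^2}{8b^2}.
\]
If $V_b\le1$, this inequality, Proposition \ref{prop:block} and \eqref{eqn:coerc} yield, for some $c_1\in(0,1]$,
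\begin{align*}
 V_{b+1}&\le V_b-\frac{c_0}2\varrho_b^2-\frac{c_0}{48}\frac{W_b^2}{b^2}+C\delta^2+\frac CbV_b^{(p+1)/2}\\
 &\le V_b-\frac{2c_1}b(V_b-E_{b_0}^2)+C\delta^2+\frac CbV_b^{(p+1)/2}.
\end{align*}
Since $p>1$, there are $v_0\in(0,1]$ and $C_2>0$ such that $V_b\le v_0$ implies
\[
 V_{b+1}\le\Big(1-\frac{c_1}b\Big)V_b+\frac{c_1}b\big(2E_{b_0}^2+C_2b\delta^2\big).
\]
Now $V_{b_0}=E_{b_0}^2$. By induction, for any $b_1\ge b_0$,
\begin{equation}\label{eqn:V}
 V_{b_1}\le2E_{b_0}^2+C_2b_1\delta^2,\quad\text{provided that the right-hand side is at most }v_0 .
\end{equation}

Let $b_1$ be the index of the block that contains $k(\delta)$. By admissibility, $b_1\to\infty$ and $b_1\delta^2\to0$. By Lemma \ref{lem:short}, $E_{b_0}\to\|e_{k_{b_0}}\|$ as $\delta\to0$, uniformly in $y^\delta$. By Lemma \ref{lem:exact}, $2\|e_{k_{b_0}}\|^2<v_0$ for all large $b_0$, so \eqref{eqn:V} applies for small $\delta$. Moreover, $\|e_{k(\delta)}^\delta\|\le C(E_{b_1}+\delta)$ by \eqref{eqn:frozen}. Therefore
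\[
 \limsup_{\delta\to0}\mathcal E(\delta)\le C\|e_{k_{b_0}}\|.
\]
Letting $b_0\to\infty$ finishes the proof.
\end{proof}

\section{Counterexamples}\label{sec:ex}

Both constructions follow the same plan. To each word $w\in\Omega_N:=\{1,\ldots,n\}^{N-1}$ we assign a noise level $\delta_w$ with $k(\delta_w)=N$. At the $k$th iterate belonging to $\delta_w$, we reverse the sign of one partial derivative of the equation number $w_k$. Only one of the $n$ equations is changed at any point, so the cone constant of $F$ stays small. For the word $w=(i_1,\ldots,i_{N-1})$, however, SGD selects precisely the changed equations.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. For a point $z$ and a unit vector $\ee$ in a Euclidean space, define the bump
\[
 \psi_{z,\ee,R}(x)=\langle x-z,\ee\rangle\,\chi(|x-z|/R).
\]
It has value $0$ and gradient $\ee$ at $z$. It vanishes, with its gradient, outside the open ball of radius $R$ about $z$. The constant $c_\chi$ below is that of Lemma \ref{lem:bump}.

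Set $\kappa=\eta/3$. A \emph{cell} is a family of maps $f_i=\Lambda+g_i$, $i=1,\ldots,n$, between two Euclidean spaces, together with an initial point and a unit vector in the target space, called the noise direction. We require that $\Lambda$ is linear, that $g_i(0)=0$, that the $g_i'$ are uniformly continuous, and that for some $\sigma>0$ and all $x$,
\begin{equation}\label{eqn:cell}
 |\Lambda x|\ge\sigma|x|,\qquad\Big(\frac1n\sum_{i=1}^n\|g_i'(x)\|^2\Big)^{1/2}\le\kappa\sigma .
\end{equation}

\begin{lemma}\label{lem:glue}
Let $(f_i^j)_{i=1}^n$, $j\ge1$, be cells with square summable initial points and with noise directions $\xi^j$. Suppose that $L_j=\max_i\sup_x\|(f_i^j)'(x)\|$ tends to zero, and that $\eta_kL_j^2\le\frac12$ for all $j,k$. Let $F_i=\bigoplus_jf_i^j$, $y_i^\dag=0$, and let $x_1$ be the direct sum of the initial points. Then Assumptions \ref{ass:F}(i)--(ii) hold, $\eta_kL^2<1$, and $x^\dag=0$. The operators $F_i'(x)$ are compact and depend uniformly continuously on $x$. If the $(f_i^j)'$ have $\beta$-H\"older constant at most one, so do the $F_i'$.
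\end{lemma}
\begin{proof}
The maps $F_i$ are well defined, since $f_i^j(0)=0$ and the $L_j$ are bounded. By dominated convergence, they have the block diagonal G\^ateaux derivatives $\bigoplus_j(f_i^j)'$. The norm of a block diagonal operator is the supremum of the norms of its blocks. Together with $L_j\to0$, this gives all the assertions on $F_i'$, and hence Fr\'echet differentiability. In a single cell, \eqref{eqn:cell} shows that $f=n^{-1/2}(f_1,\ldots,f_n)$ satisfies
\[
 |f(x)-f(\tilde x)|\ge(1-\kappa)\sigma|x-\tilde x|,\qquad|f(x)-f(\tilde x)-f'(\tilde x)(x-\tilde x)|\le2\kappa\sigma|x-\tilde x|.
\]
Thus $f$ is injective and satisfies \eqref{eqn:tcc}, because $2\kappa/(1-\kappa)\le\eta$. Summing the squares over the cells gives the same for $F$.
\end{proof}

We always take $y_i^\delta=\delta\bigoplus_j2^{-j/2}\xi^j$ for all $i$. Then $y^\delta=\delta\xi$ with a fixed unit vector $\xi$. The iteration \eqref{eqn:sgd} decouples over the cells, and $\|x_k^\delta-x^\dag\|$ is at least the norm of the component in any one cell. While constructing the $j$th cell, we omit the index $j$ and write $\omega=2^{-j/2}$.

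\subsection{Continuous derivatives}

\begin{proof}[Proof of Theorem \ref{thm:C1}]
The $j$th cell acts on $(u,s)\in\R^2$, and its noise direction is $(0,1)$. Choose $\sigma\in(0,1/j]$ with $\eta_k(1+2c_\chi)^2\sigma^2\le\frac12$ for all $k$. The initial point is $(u_1,0)$ with $u_1=e^{-1/\sigma}$. Define
\[
 u_2=(1-\eta_1\sigma^2)u_1,\qquad u_{k+1}=(1+\eta_k\sigma^2)u_k\ \ (k\ge2),\qquad s_k=\frac\omega\sigma\Big(1-\prod_{l<k}(1-\eta_l\sigma^2)\Big).
\]
Since $u_k\to\infty$, there is $\bar\delta\le1/j$ such that $u_{k(\delta)}\ge j$ for $\delta<\bar\delta$. The interval $(0,\bar\delta)$ is uncountable, so $k(\delta)$ takes some value $N$ infinitely often on it. Choose distinct $\delta_w\in(0,\bar\delta)$, $w\in\Omega_N$, with $k(\delta_w)=N$.

The points $z_k^w=(u_k,\delta_ws_k)$, for $w\in\Omega_N$ and $2\le k<N$, are distinct and have a positive second coordinate. Choose $R$ so small that the balls of radius $R$ about them are disjoint and miss the line $s=0$. Set
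\[
 \Psi_i=\sum_{(w,k):\,w_k=i}\psi_{z_k^w,(1,0),R},\qquad f_i(u,s)=\big(\sigma u-2\sigma\Psi_i(u,s),\ \sigma s\big).
\]
At any point, at most one of the gradients $\nabla\Psi_i$ is nonzero. Hence \eqref{eqn:cell} holds if $2c_\chi/\sqrt n\le\kappa$, that is, with $C_*=36c_\chi^2$. Also $L_j\le(1+2c_\chi)\sigma$, so Lemma \ref{lem:glue} applies.

Take any path, let $w=(i_1,\ldots,i_{N-1})$, and run SGD with $\delta=\delta_w$. The first step is that of the linear map, and leads to $z_2^w$. At $z_k^w$, the map $f_{w_k}$ has the value $\sigma z_k^w$ and the derivative $\mathrm{diag}(-\sigma,\sigma)$. So the next iterate is $(u_{k+1},\delta_ws_{k+1})$. Therefore $\|x^{\delta_w}_{k(\delta_w)}\|\ge u_N\ge j$, while $\delta_w<1/j$. This proves \eqref{eqn:blow}. Finally, $F'(0)^*F'(0)$ equals $\sigma_j^2I$ on the $j$th cell, and $\sum_j\sigma_j^{-4\nu}e^{-2/\sigma_j}<\infty$ for every $\nu>0$.
\end{proof}

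\subsection{H\"older continuous derivatives}

A H\"older bound forbids very narrow bumps. We must therefore keep the iterates well separated, both for different words and for different times. We add two variables for this purpose. The variable $v$ amplifies the tiny differences between the $\delta_w$ into orthogonal displacements. The variable $d$ performs a damped random walk, driven by the sampling itself, which separates different times. We first select the horizons.

\begin{lemma}\label{lem:horizon}
In both cases of Theorem \ref{thm:neg}, there are $\theta\in(\frac12,1)$ and an infinite set $\mathcal S\subset\mathbb N$ with the following properties. For $N\in\mathcal S$, the interval $I_N=\{\delta:k(\delta)=N\}$ has length at least $\exp(-\beta^{-\theta N})$, and
\begin{equation}\label{eqn:record}
 \eta_N\le\eta_k\le\eta_N(N/k)^{1/p},\quad 1\le k\le N.
\end{equation}
Moreover, $N\eta_N^p\to\infty$ and $\sup I_N\to0$ as $N\to\infty$ in $\mathcal S$, and $\sum_k\eta_k=\infty$.
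\end{lemma}
\begin{proof}
In case (a), let $\mathcal S$ consist of the large $N$ at which $k\eta_k^p$ attains a new maximum. The length of $I_N$ decays only polynomially, so any $\theta$ will do.

In case (b), $k\eta_k^p$ increases to infinity, and \eqref{eqn:record} holds for all $N$. There is $\theta_0\in(\frac12,1)$ such that $\delta\ge\exp(-\beta^{-\theta_0k(\delta)})$ for small $\delta$. Thus $\sum_{m\ge N}|I_m|\ge\exp(-\beta^{-\theta_0N})$ for large $N$. Take $\theta\in(\theta_0,1)$. If $|I_m|<\exp(-\beta^{-\theta m})$ for all large $m$, the sum would be at most $2\exp(-\beta^{-\theta N})$, a contradiction. So infinitely many $I_N$ are long enough.

In both cases, $\sup I_N\to0$ because $k(\delta)$ is nonincreasing. Also $\sum_{k\le N}\eta_k\ge N\eta_N\to\infty$ in $\mathcal S$.
\end{proof}

The following parameters are common to all cells. Fix $\theta<\theta_1<\theta_2<1$ and an integer $D>\max(2p,8)$, and set
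\[
 p'=\frac p{p-1},\qquad A=1+\frac{8(2p'+1)}{1-\theta_2}.
\]
Let $n$ be a multiple of $2^D$ with $Ac_\chi/\sqrt n\le\kappa/3$. Choose $\zeta_1,\ldots,\zeta_n\in\{-1,1\}^D$ so that all sign vectors occur equally often. The coordinates of $\zeta_{i_1},\zeta_{i_2},\ldots$ are then independent symmetric signs.

For the $j$th cell, set $u_1=2^{-j}$, $\tau=2j$ and $\varepsilon=u_1e^{-2p'\tau}$. We take $N\in\mathcal S$ large. In what follows, constants may depend on $j$ but not on $N$, and limits refer to $N\to\infty$ in $\mathcal S$. Define
\begin{gather*}
 \lambda=\eta_N,\qquad M=N\lambda^p,\qquad\sigma=\Big(\frac\tau{N\lambda}\Big)^{1/2},\qquad\mu=M^{-1/(2p)},\\
 \rho=\frac{\kappa\varepsilon\sigma}{3c_\chi\sqrt{D+1}},\qquad\gamma=\frac{\kappa\sigma}6,\qquad\ell=\frac{\lambda\mu\rho}2,\qquad R=\exp(-\beta^{-\theta_1N}).
\end{gather*}
Since $M\to\infty$ and $N^{-1/p}\le\lambda\le\eta_1$, the numbers $\sigma,\mu,\rho,\gamma,\ell$ tend to zero and are at least $N^{-C}$. Moreover,
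\begin{equation}\label{eqn:scales}
 \lambda\mu^2=N^{-1/p},\qquad\frac{\sigma^2}{\mu^2}=\tau N^{1/p-1}\to0,\qquad\sigma^2t_N\le p'\tau,
\end{equation}
where the last bound follows from \eqref{eqn:record}. The critical exponent enters through one more relation. Since $\sigma^2=\tau\lambda^{p-1}/M$ and $\frac{1-\beta}\beta=\frac2{p-1}$,
\begin{equation}\label{eqn:crit}
 \frac\sigma{\ell^\beta}=C\Big(\frac{\sigma^{2/(p-1)}}{\lambda\mu}\Big)^\beta=C\Big(M^{\frac1{2p}-\frac1{p-1}}\Big)^\beta\to0 .
\end{equation}

Choose $\delta_w\in I_N$, $w\in\Omega_N$, at distance at least $n^{-N}|I_N|$ from each other and from zero, and set $s_w=\eta_1\sigma\omega\delta_w$. As $\theta<\theta_1$, for large $N$ the $s_w$ are at distance at least $2R$ from each other and from zero.

The cell acts on $x=(u,d,s,v)\in\R\times\R^D\times\R\times\R^{\Omega_N}$. Let $\ee_u$ be the unit vector of the coordinate $u$, and $\ee_w$ that of the coordinate $v_w$. Let $\varphi(u)=1-\chi(|u|/\varepsilon)$. Define $Q:[0,\infty)\to[0,2]$ by $Q(0)=0$ and $Q'(t)=\max(0,\min(t,2-t))^\beta$. We set
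\[
 P(s,v)=\gamma\ell\,Q(|v|/\ell)+\gamma R^\beta\sum_{w\in\Omega_N}\psi_{(s_w,0),\ee_w,R}(s,v)
\]
and
\begin{equation}\label{eqn:f}
 f_i(x)=\big(\sigma u-A\sigma\Psi_i(x),\ \ \mu d-\rho\varphi(u)\zeta_i,\ \ \sigma s,\ \ \sigma v,\ \ \rho\varphi(u)-P(s,v)\big).
\end{equation}
The functions $\Psi_i$ will be chosen last. The initial point is $(u_1,0,0,0)$, and the noise direction is the unit vector of the third component of \eqref{eqn:f}.

Suppose that at the $k$th iterate we have $u_k\ge\varepsilon$, $\Psi_{i_k}=0$ and $\nabla\Psi_{i_k}=\pi_k\ee_u$ with $\pi_k\in\{0,1\}$. Then $\varphi(u_k)=1$ and $\varphi'(u_k)=0$, and the SGD step reads
\begin{align}
 u_{k+1}&=\big(1+(A\pi_k-1)\eta_k\sigma^2\big)u_k,\label{eqn:u}\\
 d_{k+1}&=(1-\eta_k\mu^2)d_k+\eta_k\mu\rho\,\zeta_{i_k},\label{eqn:d}\\
 (s_{k+1},v_{k+1})&=(1-\eta_k\sigma^2)(s_k,v_k)+\eta_k(\sigma\omega\delta,0)+\eta_k\big(\rho-P(s_k,v_k)\big)\nabla P(s_k,v_k).\label{eqn:sv}
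\end{align}
These three recursions are decoupled. For $w\in\Omega_N$ and $1\le k\le N$, we \emph{define} $d_k^w$ and $(s_k^w,v_k^w)$ by \eqref{eqn:d} and \eqref{eqn:sv}, with $i_k=w_k$, $\delta=\delta_w$ and zero initial values. Let $J=\{k\in\mathbb N:\theta_2N\le k<N\}$. The next lemma separates different words.

\begin{lemma}\label{lem:word}
For large $N$, we have $v_k^w=\ell a_k\ee_w$ for all $w$ and all $k\le N$, where $a_k\ge0$, and $a_k\ge\frac12$ for $k\in J$.
\end{lemma}
\begin{proof}
Since $\nabla P(0,0)=0$, we have $(s_2^w,v_2^w)=(s_w,0)$. At this point $P=0$ and $\nabla P=\gamma R^\beta\ee_w$. Hence $v_3^w=\ell a_3\ee_w$ with $\ell a_3=\eta_2\rho\gamma R^\beta\ge R$ for large $N$. As long as $\ell a_k\ge R$, the bumps in $P$ do not act, and
\[
 a_{k+1}=(1-\eta_k\sigma^2)a_k+\eta_k\frac\gamma\ell\big(\rho-\gamma\ell Q(a_k)\big)Q'(a_k).
\]
For large $N$ we have $\gamma\ell Q\le\rho/2$, $\eta_k\sigma^2\le\frac12$ and $\sigma^2\le\gamma/(2\lambda\mu)$. Using $\rho/\ell=2/(\lambda\mu)$ and $\eta_k\ge\lambda$, we obtain
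\begin{equation}\label{eqn:a}
 a_{k+1}\ge a_k+\vartheta a_k^\beta\ \ \text{if }a_k\le1,\qquad a_{k+1}\ge\tfrac12a_k\ \ \text{in any case},
\end{equation}
with $\vartheta=\gamma/(2\mu)$. By \eqref{eqn:scales}, $cN^{-1/2}\le\vartheta\le1$. By induction, $a_k\ge\min(a_3,\frac12)\ge R/\ell$, so \eqref{eqn:a} holds for all $3\le k<N$. It also shows that once $a_k\ge\frac12$, this remains true.

Suppose that $a_k\le1$ for all $3\le k\le\theta_2N$. With $a_*=\vartheta^{1/(1-\beta)}\le1$, \eqref{eqn:a} gives $a_{k+1}/a_*\ge(a_k/a_*)^\beta$. As $a_3/a_*\ge R$, at $k=3+\lceil\theta_1N\rceil$ we have
\[
 a_k\ge a_*R^{\beta^{\theta_1N}}=a_*/e\ge N^{-C}.
\]
By \eqref{eqn:a} again, $a_{k+1}\ge(1+\vartheta)a_k$. So $a_k$ exceeds one after $O(\sqrt N\ln N)$ further steps. Since $\theta_1<\theta_2$, this is a contradiction for large $N$.
\end{proof}

We call $k\in J$ \emph{good for $w$} if $|d_k^w-d_l^w|\ge\ell$ for all $l\in\{1,\ldots,N\}$ with $l\ne k$. The next lemma shows that good times are frequent.

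\begin{lemma}\label{lem:clock}
Let $N$ be large. Given any values of the indices $i_r$ with $r\le N/2$, the conditional probability that at least half of the $k\in J$ are good for $w=(i_1,\ldots,i_{N-1})$ is at least $\frac12$.
\end{lemma}
\begin{proof}
All probabilities are conditional on these indices. Let $T=[N^{1/p}/4]$, so that $\theta_2N-T>N/2$ for large $N$. Let $l<m\le N$ with $m\ge\theta_2N$, and put $m_0=\min(m-l,T)$. By \eqref{eqn:d}, $d_m^w-d_l^w=\sum_{r<m}c_r\zeta_{i_r}$ with deterministic coefficients, and
\[
 c_r=\eta_r\mu\rho\prod_{r<r'<m}(1-\eta_{r'}\mu^2),\quad l\le r<m.
\]
By \eqref{eqn:record}, $\lambda\le\eta_r\le2\lambda$ for $N/2\le r\le N$. By \eqref{eqn:scales}, $2\lambda\mu^2T\le\frac12$. Hence $c_r\ge\lambda\mu\rho/2=\ell$ for $m-m_0\le r<m$, and all these $r$ exceed $N/2$. We condition on all the other indices and apply Lemma \ref{lem:prob}(ii) to each of the $D$ independent coordinates:
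\[
 \Prob(|d_m^w-d_l^w|<\ell)\le(m_0+1)^{-D/2}.
\]
Since $D>8$ and $D>2p$, it follows that for each $k\in J$ and large $N$,
\[
 \Prob(k\text{ is not good})\le2\sum_{m\ge2}m^{-4}+N(T+1)^{-D/2}\le\tfrac14 .
\]
Markov's inequality, applied to the number of times that are not good, proves the claim.
\end{proof}

Now we can complete the construction.

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Let $\pi_k^w=1$ if $k\in J$ is good for $w$, and $\pi_k^w=0$ otherwise. Define $u_k^w$ by \eqref{eqn:u} with these values, starting from $u_1$. Set $z_k^w=(u_k^w,d_k^w,s_k^w,v_k^w)$ and
\[
 \Psi_i=\sum_{(w,k):\ \pi_k^w=1,\ w_k=i}\psi_{z_k^w,\ee_u,\ell/4}.
\]
Suppose that $\pi_k^w=1$. Then $z_k^w$ is at distance at least $\ell$ from $z_l^w$ for $l\ne k$, by the definition of a good time. By Lemma \ref{lem:word}, it is at distance at least $\ell/2$ from the origin and from every $z_l^{w'}$ with $w'\ne w$, as one sees in the coordinate $v_w$. So the open balls of the bumps are disjoint, avoid the origin, and contain no point $z_l^{w'}$ other than their centers. In particular,
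\begin{equation}\label{eqn:Psi}
 \Psi_{w_k}(z_k^w)=0,\qquad\nabla\Psi_{w_k}(z_k^w)=\pi_k^w\ee_u\qquad\text{for all $w$ and all $k<N$}.
\end{equation}

First we check that \eqref{eqn:f} is a cell. We have $f_i(0)=0$. The linear part is $\Lambda x=(\sigma u,\mu d,\sigma s,\sigma v,0)$, and $\mu\ge\sigma$ by \eqref{eqn:scales}. The nonlinear part has three terms. At any point at most one $\nabla\Psi_i$ is nonzero, so the term $A\sigma\Psi_i$ contributes at most $Ac_\chi\sigma/\sqrt n\le\kappa\sigma/3$ to the root mean square in \eqref{eqn:cell}. The two occurrences of $\varphi$ contribute at most $\rho c_\chi\sqrt{D+1}/\varepsilon=\kappa\sigma/3$. The term $P$ contributes at most $\gamma(1+c_\chi R^\beta)\le\kappa\sigma/3$. This proves \eqref{eqn:cell}.

Further, $\|f_i'\|\le\mu+C\sigma\to0$. By Lemma \ref{lem:bump}, the $\beta$-H\"older constant of $f_i'$ is at most
\[
 C\big(\sigma\ell^{-\beta}+\rho\varepsilon^{-1-\beta}+\gamma\ell^{-\beta}+\gamma\big),
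\]
which tends to zero by \eqref{eqn:crit}. We can therefore choose $N=N_j\in\mathcal S$ for the $j$th cell, successively, so that all the estimates above hold and
\[
 N_{j+1}\ge2N_j,\qquad\sup I_{N_j}\le1/j,\qquad L_j\le\min(1/j,(2\eta_1)^{-1/2}),
\]
and so that the H\"older constants are at most one. Lemma \ref{lem:glue} then gives a problem that satisfies Assumptions \ref{ass:F}(i)--(iii) and \ref{ass:step}.

Next we identify the iterates in the $j$th cell. By \eqref{eqn:u} and \eqref{eqn:scales}, for all $w$ and $k\le N$,
\[
 u_k^w\ge u_1\prod_{l<N}(1-\eta_l\sigma^2)\ge u_1e^{-2\sigma^2t_N}\ge\varepsilon .
\]
Take any path, and let $w=(i_1,\ldots,i_{N-1})$ and $\delta=\delta_w$. By this bound, \eqref{eqn:Psi} and induction on $k$, the steps of SGD are given by \eqref{eqn:u}--\eqref{eqn:sv}. Hence its iterates are exactly $z_1^w,\ldots,z_N^w$.

Let $\mathcal A_j$ be the event that at least half of the $k\in J$ are good for this $w$. On $\mathcal A_j$ there are at least $(1-\theta_2)N/4$ good times. For large $N$, each of them multiplies $u_k^w$ by at least $1+(A-1)\tau/N\ge\exp(\frac{(A-1)\tau}{2N})$. By the choice of $A$,
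\[
 \|x_{k(\delta_w)}^{\delta_w}-x^\dag\|\ge u_N^w\ge\varepsilon\exp\Big(\frac{(A-1)(1-\theta_2)\tau}8\Big)=u_1e^\tau\ge j,\qquad\text{while }\delta_w\le1/j .
\]
The events $\mathcal A_1,\ldots,\mathcal A_{j-1}$ depend only on the indices $i_r$ with $r\le N_j/2$. By Lemma \ref{lem:clock}, the probability that $m$ consecutive events $\mathcal A_j$ all fail is at most $2^{-m}$. Hence almost surely infinitely many of them occur, and \eqref{eqn:blow} follows.
\end{proof}

\begin{remark}
The levels $\delta_w$ from all the cells form one deterministic sequence tending to zero, and \eqref{eqn:blow} already holds along it. If $\delta$ is the largest $\delta_w$ of the $j$th cell, then $\mathcal E(\delta)\ge j$ for every path in Theorem \ref{thm:C1}, and with probability at least $\frac12$ in Theorem \ref{thm:neg}. So $\mathcal E(\delta)$ does not tend to zero even in probability, and a supremum over the data cannot be placed inside the expectation in \eqref{eqn:ms}.
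\end{remark}

\section{Concluding remarks}\label{sec:conc}

We have determined how far the mean square convergence theorem of \cite{JZZ} extends to individual sample paths. With merely continuous derivatives it does not extend. With $\beta$-H\"older derivatives and nonincreasing step sizes, it extends to all problems and admissible rules exactly when $\eta_k=O(k^{-(1-\beta)/(1+\beta)})$.

Several questions remain. First, our results do not decide the case of Lipschitz derivatives with a constant step size. Second, we have not tried to minimize the number of equations in Theorem \ref{thm:neg}. It depends on $\eta$ and $\beta$, and in case (b) on the margin in the condition on $k(\delta)$. Third, as in \cite{JZZ}, the cone condition is assumed on the whole space. We used this in Lemma \ref{lem:cone}(ii), and the endpoint $\alpha=\alpha_*$ may behave differently under a local condition. Last, the examples are worst case constructions, and we do not know whether the same effect occurs in a parameter identification problem for a differential equation.

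\appendix
\section{Auxiliary estimates}

The dimension of the cells grows with $N$, so we need bounds that do not depend on it.

\begin{lemma}\label{lem:bump}
There is a constant $c_\chi\ge\max(1,\sup|\chi'|)$ such that the following statements hold in every Euclidean space.
\begin{itemize}
\item[$\rm(i)$] Let $\Psi$ be a finite sum of bumps $\psi_{z,\ee,R}$ with the same radius $R$ and disjoint open balls. Then $|\nabla\Psi|\le c_\chi$, and $\nabla\Psi$ has $\beta$-H\"older constant at most $2c_\chi R^{-\beta}$.
\item[$\rm(ii)$] The gradient of $v\mapsto\ell Q(|v|/\ell)$ is bounded by one and has $\beta$-H\"older constant at most $3\ell^{-\beta}$.
\end{itemize}
\end{lemma}
\begin{proof}
The Hessian of $\chi(|x|)$ has the eigenvalues $\chi''(|x|)$ and $\chi'(|x|)/|x|$, and $\chi'=0$ on $[0,\frac12]$. By the product rule and scaling, $|\nabla\Psi|\le c_\chi$ and $\|\nabla^2\Psi\|\le c_\chi/R$, with $c_\chi$ depending only on $\chi$. Hence $|\nabla\Psi(x)-\nabla\Psi(\tilde x)|\le c_\chi\min(2,|x-\tilde x|/R)$, which gives (i).

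For (ii), we may take $\ell=1$. The gradient is $Q'(|v|)v/|v|$, and zero at $v=0$. We have $0\le Q'(t)\le\min(1,t^\beta)$, and $Q'$ has $\beta$-H\"older constant one. For $|v|\ge|\tilde v|>0$, the two gradients differ by at most
\[
 |v-\tilde v|^\beta+2|\tilde v|^\beta\min(1,|v-\tilde v|/|\tilde v|)\le3|v-\tilde v|^\beta.
\]
The case $\tilde v=0$ is immediate.
\end{proof}

We also use two classical inequalities, due to Hoeffding \cite{Hoeffding} and to Erd\H{o}s \cite{Erdos}.

\begin{lemma}\label{lem:prob}
The following statements hold.
\begin{itemize}
\item[$\rm(i)$] If $Z$ is a finite sum of independent random variables with values in $[0,b_r]$, then $\Prob(Z-\E[Z]\ge t)\le\exp(-2t^2/\sum_rb_r^2)$ for $t>0$.
\item[$\rm(ii)$] Let $c_1,\ldots,c_m\ge\ell>0$, and let $\epsilon_1,\ldots,\epsilon_m$ be independent symmetric signs. Then for every $a\in\R$,
\[
 \Prob\Big(\Big|a+\sum_{r=1}^mc_r\epsilon_r\Big|<\ell\Big)\le2^{-m}\binom m{[m/2]}\le(m+1)^{-1/2}.
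\]
\end{itemize}
\end{lemma}

The last inequality is elementary. With $k=\lceil m/2\rceil$, the middle term equals $\prod_{r=1}^k\frac{2r-1}{2r}$, whose square is at most $\prod_{r=1}^k\frac{2r-1}{2r+1}=\frac1{2k+1}$.

\end{document}
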